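# A QUERY BARRIER FOR SEARCHING THE INPUT LANDSCAPES OF INFINITE-WIDTH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search is a common way to optimize over the inputs of a trained network. Anonymous (2027) showed that infinite-width networks have autocorrelation close to one on cardinality-constrained binary sets, and proposed filtering the output to guide the search. We show that neither smoothness nor filtering yields a general guarantee on solution quality.

Consider $k$-subsets of $n$ items with $k$ proportional to $n$. A randomly initialized network is trained in the neural tangent kernel (NTK) regime on $n^a$ uniform inputs, where $a>5$ is not an integer. The labels come from a normalized low-degree target of range $o(\sqrt n)$, possibly with Gaussian noise. For $1\le b\le a$ and large $n$, we prove that any algorithm making $n^b$ adaptive linear measurements of the trained output obtains, with high probability, at most an $O\big(\sqrt{(b/a)\ln(ea/b)}\big)$ fraction of the optimal improvement. An exact evaluation of any linear filter counts as one measurement. For a sparse linear target, the autocorrelation gap is meanwhile within a factor $1+O(1/a)$ of the smallest possible.

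For $b\ge2$, the bound is attained up to a constant at arbitrarily large values of $a$. It covers ordinary and filtered local search under a polynomial move budget and, for one explicit activation, with no budget. The main tool is a query lower bound for high-degree Gaussian landscapes, which also applies to the Ising $p$-spin model.

## 1 INTRODUCTION

When a neural network predicts the cost of a decision, the decision is often chosen by searching over the network's inputs. Anonymous (2027) studies this search on $k$-subsets with exchange moves. That paper proves that an infinite-width network trained on polynomially many uniform inputs has expected autocorrelation at least $1-C/n$, whatever the labels. It also shows that the output is close to its low spectral levels, and introduces Filtered Local Search (FLS). Its experiments measure the fraction $Q$ of the optimal improvement that a search obtains. They find that $Q$ is strongly associated with autocorrelation and that filtering raises it. We ask whether these observations can be strengthened to a lower bound on $Q$, perhaps with a better filter.

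Infinite-width networks are Gaussian landscapes, and several barriers are known for the closely related spin glasses. Overlap-gap arguments rule out algorithms that are stable under perturbations of the landscape (Gamarnik et al., 2024; Huang & Sellke, 2025a;b). However, best-improvement local search is not known to be stable. Shattering and bottleneck results (El Alaoui, 2024; Kouraich & Warzel, 2026) obstruct sampling and mixing, but do not bound the value that local search reaches from a random start. Query lower bounds need no stability. They are known for the continuous random energy model on a tree (Addario-Berry & Maillard, 2020), for cliques (Feige et al., 2020), and for eigenvectors (Simchowitz et al., 2018). We know of no earlier bound of this kind for Ising $p$-spin or neural-network landscapes that allows polynomially many arbitrary linear measurements.

This paper proves such a bound and applies it to trained networks. The connection comes from the fact that kernel regression on $n^a$ samples learns the polynomials of degree below $a$ and little else (Ghorbani et al., 2021; Mei et al., 2022). Training therefore erases the low-degree part of the random initialization and leaves the high-degree part. The remainder has small variance, so it barely affects autocorrelation. Its extreme values are nevertheless of order $\sqrt n$, and they are hard to find.

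### 1.1 Contributions

Throughout, $H(\delta)=\delta\ln(e/\delta)$ for $0<\delta\le1$.

**A Query Barrier for Gaussian Landscapes.** Consider a Gaussian landscape of variance at most one whose covariance is dominated by interactions of degree at least $p$. We show that $n^b$ adaptive linear measurements, with $1\le b\le p$, cannot locate a value below $-60\sqrt{nH(b/p)}$, except with exponentially small probability (Theorem 1). Computation is unrestricted.

**Solution Quality on Trained Networks.** Under the data model of the abstract (Assumption 1), we establish two results.

*(i) Upper bound.* Every algorithm with $n^b$ measurements has $Q=O(\sqrt{H(b/a)})$, even if it knows the training set. For sparse linear targets, the autocorrelation gap is at most $1+O(1/a)$ times its minimum (Theorem 2). As $a$ grows, the gap approaches its best possible value while the attainable quality approaches zero.

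*(ii) Matching algorithm.* For $2\le b\le a$, quality $\Omega(\sqrt{H(b/a)})$ is attainable with $n^b$ evaluations and unrestricted computation (Theorem 3). This needs a tail condition on the kernel, which every admissible activation satisfies at arbitrarily large $a$.

**Local Search and Filtered Local Search.** The upper bound applies to both methods under a polynomial move budget. For an explicit activation, both have average quality $O(\sqrt{\ln a/a})$ even when run to convergence (Corollary 1).

## 2 PRELIMINARIES

We recall the setting of Anonymous (2027), then specify the data and the algorithms.

### 2.1 Feasible Set and Neighborhood Structure

Let $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=k\}$ and $s=\min(k,n-k)$. Two solutions are neighbors if they differ by one exchange, so each has $D=k(n-k)$ neighbors. For a function $\varphi$ on $\mathcal X$, let $\|\varphi\|^2$ be the average of $\varphi^2$. We write $|\cdot|$ for the Euclidean norm.

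The random-walk matrix $P$ has eigenspaces, or *levels*, $\mathcal E_0,\dots,\mathcal E_s$. Their eigenvalues are $\lambda_r=1-r(n-r+1)/D$, their dimensions are $d_r=\binom nr-\binom n{r-1}$, and their projections are $\Pi_r$. A kernel that depends only on distance acts as a scalar on each level. The levels up to $j$ form the polynomials of degree at most $j$ (Filmus, 2016). By symmetry, every such polynomial satisfies
$$\max\varphi^2\le\tbinom nj\|\varphi\|^2.\tag{1}$$

Define the unit vector $\bar x=\sqrt{n/D}\,(x-\frac kn\mathbf 1)$ and the overlap $\tau(x,y)=\langle\bar x,\bar y\rangle$. Solutions that are $d$ exchanges apart have $\tau=1-nd/D$. Powers of kernels are taken entrywise, and $\preceq$ is the semidefinite order.

### 2.2 Neural-Network Model and Infinite-Width Limit

The network is fully connected, with fixed depth $L\ge2$ and bias scale $\beta>0$. Its activation $\sigma$ is *admissible*: nonpolynomial, Lipschitz, and twice differentiable with bounded second derivative. At infinite width (Jacot et al., 2018), the initial output $f_0$ is a centered Gaussian field with covariance $\Sigma=\Sigma^{(L)}$, and the NTK is $\Theta=\Theta^{(L)}$. Here $\Sigma^{(1)}=\Theta^{(1)}=x^\top y/n+\beta^2$ and
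$$\Sigma^{(i)}=\mathbb E[\sigma(U)\sigma(V)]+\beta^2,\qquad \Theta^{(i)}=\Sigma^{(i)}+\mathbb E[\sigma'(U)\sigma'(V)]\,\Theta^{(i-1)},$$
where $(U,V)$ is centered Gaussian with the covariance that $\Sigma^{(i-1)}$ assigns to $(x,y)$. The matrix $\Theta$ is positive definite on $\mathcal X$ (Anonymous, 2027, Section 2.2).

Let $\mathbf S$ restrict a function to the $N$ training inputs. Set $\mathbf K=\mathbf S\Theta\mathbf S^\top$, $\mathbf J=\Theta\mathbf S^\top\mathbf K^{-1}$, and $\mathbf A=I-\mathbf{JS}$. With labels $\mathbf y$, the trained output is
$$f_\infty=\mathbf Af_0+\mathbf{Jy}.$$

**Assumption 1** *The ratio $k/n$ tends to some $\alpha\in(0,1)$. There are $N=\lfloor n^a\rfloor$ inputs, sampled uniformly without replacement, where $a>5$ is a fixed noninteger. The labels are $y_i=F(x_i)+\varepsilon_i$. The target $F$ is a deterministic polynomial of degree less than $a/2$, with $\|F\|\le1$ and $\max|F|=o(\sqrt n)$. The $\varepsilon_i$ are i.i.d. centered Gaussians with variance in $[0,1]$. The inputs, noise, and initialization are independent.*

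Examples are $F=0$ and any standardized linear function of $o(n)$ coordinates. All these data sets meet the hypotheses of the autocorrelation theorem of Anonymous (2027).

The covariance has an expansion $\Sigma=\sum_{j\ge0}c_j\tau^j$ whose coefficients converge to positive limits (Lemma 3). We write
$$\ell=\lfloor a\rfloor,\qquad \Gamma=\sum_{j>\ell}c_j\tau^j,\qquad w=\sum_{j>\ell}c_j .$$
"With high probability" refers to $n\to\infty$ with all other parameters fixed.

### 2.3 Autocorrelation and Solution Quality

The autocorrelation $\rho_\infty$ is the correlation of $f_\infty$ across a uniformly random edge. It never exceeds $\lambda_1$, so the smallest possible gap $1-\rho_\infty$ is $1-\lambda_1$. With $\bar f$ the average of $f_\infty$, the quality of a solution is
$$Q(x)=\frac{\bar f-f_\infty(x)}{\bar f-\min f_\infty}.$$

A *measurement* returns the exact value of $\sum_x\nu(x)f_\infty(x)$ for a chosen $\nu\in\mathbb R^{\mathcal X}$. One measurement can evaluate $f_\infty$, $P^tf_\infty$, or a spectral truncation of $f_\infty$ at one point. An *algorithm* knows the kernels and the training set. It makes measurements adaptively, possibly at random, and outputs some $\hat x\in\mathcal X$.

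## 3 LIMITS OF SEARCH ON SMOOTH INPUT LANDSCAPES

Section 3.1 gives the barrier for high-degree Gaussian landscapes. Section 3.2 shows that the trained output is uniformly close to such a landscape. Section 3.3 combines the two.

### 3.1 A Query Barrier for High-Degree Gaussian Landscapes

In this subsection, $\mathcal X$ may also be the cube $\{\pm1\}^n$, with $\bar x=x/\sqrt n$. Fix an integer $p$ and a real $b$ with $1\le b\le p$. Take weights $w_j\ge0$ with $\sum_{j\ge p}w_j=1$, which may depend on $n$. The feature vectors $\phi_x=\bigoplus_{j\ge p}\sqrt{w_j}\,\bar x^{\otimes j}$ have Gram matrix $\sum_jw_j\tau^j$.

**Lemma 1** *Fix $\delta$ with $12b/p\le\delta\le1$. For $n\ge n_0(b,p,\delta)$, every subspace $U$ of dimension at most $2n^b$ satisfies*
$$\#\{x:|\Pi_U\phi_x|^2\ge2e^{-p\delta/16}\}\le e^{2nH(\delta)}.$$

A larger set would contain a cluster whose points leave a common center in nearly orthogonal directions. High tensor powers of those directions cannot be captured by a small subspace. The passage to a cluster is in the spirit of the measure decompositions of Eldan (2020), and the expansion around its center resembles that of Subag (2017). The proof is in Appendix A.2.

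**Theorem 1** *Let $\omega$ be a standard Gaussian vector. Let $G$ be a field on $\mathcal X$ that is linear in $\omega$ and has $\operatorname{Cov}(G)\preceq\sum_{j\ge p}w_j\tau^j$. If $\hat x$ is chosen after adaptively observing at most $n^b$ linear functions of $\omega$, then with probability $1-e^{-\Omega(n)}$,*
$$|G(\hat x)|\le60\sqrt{nH(b/p)}.$$

Lemma 1 limits the number of solutions about which an algorithm can learn a given amount. We take a union bound over these solutions at the time they are discovered, as Addario-Berry & Maillard (2020) do on a tree, and then chain over scales. The proof is in Appendix A.3.

The pure Ising $p$-spin model has covariance $\tau^p$ in this normalization, and its minimum is of order $-\sqrt n$ uniformly in $p$. Reaching a fixed fraction of that minimum therefore takes $n^{\Omega(p)}$ linear measurements of the coupling tensor when $p$ is large.

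### 3.2 Uniform Approximation of the Trained Output

Define $G=\Pi_{>\ell}f_0$ and write $f_\infty=F+G+u$.

**Lemma 2** *Under Assumption 1, the following hold.*

*(i) $\operatorname{Cov}(G)\preceq\Gamma$, and every entry of $\Gamma-\operatorname{Cov}(G)$ is $O(n^{-1/2})$.*

*(ii) Condition on training inputs in a suitable event of probability $1-o(1)$. Then $\mathbb E\|u\|^2=o(1)$, $\mathbb E[u^\top\Theta^{-1}u]\le n^{\ell+1}$, and with high probability $\max|u|=o(\sqrt n)$.*

The mean-square statement parallels Ghorbani et al. (2021) and Mei et al. (2022). We need the uniform statement because an optimizer seeks out atypical inputs. The proof is in Appendix A.4.

### 3.3 Autocorrelation and Solution Quality of the Trained Output

**Theorem 2** *Suppose that Assumption 1 holds and $1\le b\le a$.*

*(i) Every algorithm making at most $n^b$ measurements satisfies, with high probability,*
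$$Q(\hat x)\le C_\alpha\sqrt{\frac ba\ln\frac{ea}b},$$
*where $C_\alpha$ depends only on $\alpha$.*

*(ii) If also $F\in\mathcal E_1$ and $\|F\|=1$, then with high probability*
$$1-\rho_\infty\le(1+C'/a)(1-\lambda_1),$$
*where $C'$ depends only on $\sigma,L,\beta$.*

The proof is in Appendix A.5. As an example, take noiseless labels from $F\propto x_1-x_2$. For any $b\ge1$ and $\epsilon>0$, a large enough $a$ puts the autocorrelation gap within a factor $1+\epsilon$ of its minimum. Yet no algorithm with $n^b$ measurements reaches quality $\epsilon$.

For the converse, let $W(i)=\lim_n\sum_{j>i}c_j$. Lemma 3 gives $0<W(i)\le C/i$. Hence, for every admissible activation, infinitely many integers $\ell$ satisfy
$$W(2\ell)\le\tfrac23W(\ell).\tag{2}$$

**Theorem 3** *Suppose that Assumption 1 holds, that $\ell=\lfloor a\rfloor$ satisfies (2), and that $2\le b\le a$. Some algorithm evaluates $f_\infty$ nonadaptively at no more than $n^b$ points and, with high probability, achieves*
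$$Q(\hat x)\ge c_\alpha\sqrt{\frac ba\ln\frac{ea}b},$$
*where $c_\alpha>0$ depends only on $\alpha$.*

The algorithm learns the low-degree part of the landscape on a region of diameter about $nb/a$, then minimizes the posterior mean. It is not claimed to run in polynomial time. The proof is in Appendix A.6.

## 4 LOCAL SEARCH AND FILTERED LOCAL SEARCH

FLS runs best-improvement local search on $Pf_\infty$ and then on $f_\infty$. For FLS or ordinary local search, let $\bar Q$ be the quality of the final solution, averaged over a uniform start. This is the statistic reported by Anonymous (2027).

**Corollary 1** *Under Assumption 1, both methods satisfy the following with high probability, for a constant $C_\alpha$ depending only on $\alpha$.*

*(i) For any admissible activation, if each phase is stopped after at most $n^t$ moves, where $0\le t\le a-3$, then $\bar Q\le C_\alpha\sqrt{H((t+3)/a)}$.*

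*(ii) For the admissible activation $\sigma(z)=\max(z,0)^3/(1+z^2)$, running to convergence gives $\bar Q\le C_\alpha\sqrt{\ln a/a}$.*

For part (ii), we show that every improving path has polynomial length, with an exponent independent of $a$. This uses a union bound over path segments, as in the smoothed analysis of Max-Cut (Etscheid & Röglin, 2017; Angel et al., 2017). The proof is in Appendix A.7.

## 5 CONCLUSION

Under Assumption 1, the attainable quality is limited by the ratio between the logarithms of the search budget and the sample size. Nearly optimal autocorrelation does not lift this limit, and neither does any linear filter.

The results are asymptotic, with large constants, so they do not conflict with experiments at small $n$. The hard component comes from the initialization, and $Q$ measures progress on the network's output rather than on the target. Targets with range of order $\sqrt n$ are not covered, nor are algorithms that read the weights of a finite network. Whether Corollary 1(ii) holds for analytic activations such as GELU remains open.

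## A OMITTED PROOFS

Unless stated otherwise, $c,C>0$ may depend on all fixed parameters, and $n$ is large. The constants $c_\alpha,C_\alpha$ depend only on $\alpha$.

### A.1 Auxiliary Lemmas

We use two standard facts. First, Hoeffding's inequality for sampling without replacement gives, for fixed $x$ and uniform $y$,
$$\mathbb P(|\tau(x,y)|\ge t)\le2e^{-c_\alpha nt^2},\qquad\text{and hence}\qquad\mathbb E\,\tau^{2\ell+2}\le Cn^{-\ell-1}.\tag{3}$$

Second, take $M\to\infty$ jointly Gaussian centered variables of bounded variance. Suppose that their pairwise differences have variance at least $v$, with $v$ bounded away from zero. By Sudakov's inequality and Gaussian concentration (Vershynin, 2018), with high probability
$$\text{their minimum is at most }-c_0\sqrt{v\ln M},\tag{4}$$
where $c_0>0$ is absolute.

Let $\mu_r$ be the eigenvalue of $\Theta/|\mathcal X|$ on $\mathcal E_r$.

**Lemma 3** *Suppose that $k/n\to\alpha\in(0,1)$. Then $\Sigma=\sum_jc_j\tau^j$ and $\Theta=\sum_j\tilde c_j\tau^j$ with $0\le c_j\le\tilde c_j$. Each $c_j$ has a positive limit. The sums $\sum_j\tilde c_j$ and $\sum_jj^2c_j$ are bounded in terms of $\sigma,L,\beta$. For fixed $j$,*
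$$\mu_r\ge cn^{-j}\quad(r\le j),\qquad\mu_r\le Cn^{-j}\quad(r\ge j).\tag{5}$$

*Proof.* Let $U,V$ have variance $q$ and covariance $v$. Mehler's formula gives
$$\mathbb E[\sigma(U)\sigma(V)]=\sum_jh_j^2(v/q)^j,\tag{6}$$
where the $h_j$ are the orthonormal Hermite coefficients of $\sigma(\sqrt q\,\cdot)$. The same formula holds for $\sigma'$. Since $\Sigma^{(1)}=\beta^2+k^2/n^2+D\tau/n^2$, the recursion produces series in $\tau$ with $0\le c_j\le\tilde c_j$.

Infinitely many $h_j$ are nonzero, and the inner series has positive constant and linear terms. So every $c_j$ is positive, also when $k/n$ is replaced by $\alpha$. The series are uniformly bounded on the unit disc, and their values on $[0,1]$ are continuous in $k/n$. Vitali's theorem then gives convergence of the coefficients. The first two derivatives of (6) in $v$ are bounded by $\sup|\sigma'|^2$ and $\sup|\sigma''|^2$, so the chain rule bounds $\sum_jj^2c_j$.

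The lower bound in (5) is proved in Anonymous (2027, Appendix B.5) for $r\ge1$, and $\mu_0\ge\beta^2$. The upper bound follows from $\sum_rd_r\mu_r=\Theta(x,x)\le C$ and $d_r\ge cn^j$ for $j\le r\le s$. □

Write $\|\varphi\|_\Theta^2=\varphi^\top\Theta^{-1}\varphi=\sum_r\|\Pi_r\varphi\|^2/\mu_r$ and $\Theta_x=\Theta(x,\cdot)$. Then $\varphi(x)=\langle\varphi,\Theta_x\rangle_\Theta$, so $\max|\varphi|\le C\|\varphi\|_\Theta$. In this inner product, $\mathbf A$ is the orthogonal projection onto the functions that vanish at the training inputs. Also $\|\mathbf Jv\|_\Theta^2=v^\top\mathbf K^{-1}v$.

If $\Pi$ is a sum of level projections and $\Lambda$ is a linear functional, then $\Sigma\preceq\Theta$ gives
$$\operatorname{Var}\Lambda(\Pi f_0)\le\sup\{\Lambda(\varphi)^2:\varphi=\Pi\varphi,\ \|\varphi\|_\Theta\le1\}.\tag{7}$$

**Lemma 4** *Set $\gamma=(\ln n)^2/N$. Under Assumption 1, the training inputs satisfy the following with high probability.*

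*(a) $\mathbf K\succeq cI$, and $|\tau(x_i,x_{i'})|\le n^{-1/3}$ for $i\ne i'$.*

*(b) For every $\varphi$,*
$$\Big|\tfrac1N|\mathbf S\varphi|^2-\|\varphi\|^2\Big|\le\tfrac12\big(\|\varphi\|^2+\gamma\|\varphi\|_\Theta^2\big).$$

*(c) For every $x$, the set $I_x=\{i:|\tau(x,x_i)|>n^{-1/10}\}$ has at most $2n^{1/5}$ elements, and $\sum_{i\notin I_x}\tau(x,x_i)^{2\ell+2}\le n^{-c}$.*

*Proof.* Since $N^2/|\mathcal X|\to0$, we may sample the inputs independently.

(a) The overlap bound follows from (3). Fix an integer $j>3a$. The matrix $\mathbf S\tau^j\mathbf S^\top$ has unit diagonal and off-diagonal absolute row sums $o(1)$. Hence $\mathbf K\succeq\tilde c_jI/2$.

(b) This estimate is standard in kernel regression (Rudi et al., 2015). We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Chapter 7). It states that independent centered symmetric matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq V$ satisfy
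$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Rt/3}\Big)\qquad\text{for }t\ge\|V\|^{1/2}+R/3.$$

Work in the inner product $\langle\cdot,\cdot\rangle_\Theta$. Put $\mathcal C=\mathbb E_x[\Theta_x\otimes\Theta_x]$ and $\psi_x=(\mathcal C+\gamma)^{-1/2}\Theta_x$. Let $X_i$ be $\psi_{x_i}\otimes\psi_{x_i}/N$ minus its mean. We may take $R=C/(\ln n)^2$ and $V=R\,\mathcal C(\mathcal C+\gamma)^{-1}$. Then $\|V\|\le R$. Since $\operatorname{tr}\mathcal C\le C$ and $\|\mathcal C\|\ge\beta^2$, we have $\operatorname{tr}V/\|V\|\le CN$. Thus $\|\sum_iX_i\|\le1/2$ except with probability $CNe^{-c(\ln n)^2}$, which is (b).

(c) Let $m=|I_x|$. By (a), the Gram matrix of $(\bar x_i)_{i\in I_x}$ has norm at most $1+mn^{-1/3}$. Hence $mn^{-1/5}\le1+mn^{-1/3}$, and so $m\le2n^{1/5}$.

For fixed $x$, the sum in (c) has independent terms in $[0,n^{-6/5}]$, because $\ell\ge5$. By (3), its mean $\mu$ is at most $Cn^{a-\ell-1}$. The Chernoff bound shows that it exceeds $2\mu+n^{-1/5}$ with probability at most $e^{-n}$. A union bound over $x$ finishes the proof. □

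### A.2 Proof of Lemma 1

If $\bar x$ and $\bar y$ lie in a Euclidean ball of squared radius $\delta$, then $x$ and $y$ differ in at most $\delta n$ coordinates. Such a ball therefore contains at most $e^{nH(\delta)}$ solutions. Let $A$ be the set in the lemma, and suppose that $|A|>e^{2nH(\delta)}$.

**Finding a cluster.** Let $m=\lfloor\sqrt nH(\delta)\rfloor$. For $0\le i\le m$, let $r_i$ be the least radius of a closed ball containing at least $|A|e^{-i\sqrt n}$ points of $A$. Then $1\ge r_0^2\ge\dots\ge r_m^2>\delta$. So some $i<m$ has $r_i^2-r_{i+1}^2\le1/m$.

Put $r=r_i$ and $\epsilon^2=2/m=O(n^{-1/2})$. Let $o$ be the center of an optimal ball for $r_i$. Let $x$ be uniform on the points of $A$ in that ball, and set $\zeta=\bar x-o$. Since $r^2-\epsilon^2<r_{i+1}^2$, every ball of squared radius $r^2-\epsilon^2$ has probability at most $e^{-\sqrt n}$.

For a unit vector $\theta$, the inequality $\langle\zeta,\theta\rangle\ge\epsilon$ implies $|\zeta-\epsilon\theta|^2\le r^2-\epsilon^2$. Therefore
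$$\mathbb P(|\zeta|^2\le r^2-\epsilon^2)\le e^{-\sqrt n},\qquad\mathbb P(|\langle\zeta,\theta\rangle|\ge\epsilon)\le2e^{-\sqrt n}.\tag{8}$$

Choose a unit vector $\theta_0$ of which $o$ is a multiple, and write $\bar x=t_x\theta_0+z_x$ with $z_x\perp\theta_0$. Then $z_x$ is also the component of $\zeta$ orthogonal to $\theta_0$. Let $y$ be an independent copy of $x$. Apply (8) with $\theta=\theta_0$ and, conditionally on $y$, with $\theta=z_y/|z_y|$. Except with probability $8e^{-\sqrt n}$,
$$|z_x|^2,\ |z_y|^2\ge r^2-2\epsilon^2\ge\delta/2,\qquad|\langle z_x,z_y\rangle|\le\kappa|z_x||z_y|,\tag{9}$$
where $\kappa=\epsilon\sqrt{2/\delta}=O(n^{-1/4})$.

**Splitting the features.** Expand each $(t_x\theta_0+z_x)^{\otimes j}$. Let $\phi_x'$ collect the terms with at most $3b$ factors $z_x$, and let $\phi_x''=\phi_x-\phi_x'$. Terms with different patterns of factors are orthogonal. On the event (9), the Chernoff bound and $p\delta/2\ge6b$ give
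$$|\phi_x'|^2=\sum_jw_j\,\mathbb P\big(\mathrm{Bin}(j,|z_x|^2)\le3b\big)\le\mathbb P\big(\mathrm{Bin}(p,\delta/2)\le3b\big)\le e^{-p\delta/16}.$$
On the same event,
$$|\langle\phi_x'',\phi_y''\rangle|\le\kappa^{3b}\sum_jw_j\big(|t_xt_y|+|z_x||z_y|\big)^j\le\kappa^{3b}.$$

Both quantities are always at most one. By Cauchy–Schwarz in the Hilbert–Schmidt inner product,
$$\mathbb E|\Pi_U\phi_x''|^2\le\sqrt{\dim U}\,\big(\mathbb E\langle\phi_x'',\phi_y''\rangle^2\big)^{1/2}=O(n^{b/2-3b/4})=o(1).$$
The triangle inequality now gives $\mathbb E|\Pi_U\phi_x|^2\le e^{-p\delta/16}+o(1)$. This contradicts $x\in A$. □

### A.3 Proof of Theorem 1

If $p<32b$, a union bound over all solutions proves the claim. Assume $p\ge32b$, and fix the algorithm's random seed.

**Reduction to orthonormal observations.** Write $G(x)=\langle g_x,\omega\rangle$, and add $G(\hat x)$ as a final observation. Apply Gram–Schmidt, padding with fresh Gaussian coordinates when necessary. The observations become $\xi_t=\langle e_t,\omega\rangle$ for $t\le T=\lfloor n^b\rfloor+1$. The $e_t$ are orthonormal, and $e_t$ is determined by the earlier observations. Given those observations, $\xi_t$ is standard Gaussian. Put
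$$v_t(x)=\sum_{t'\le t}\langle g_x,e_{t'}\rangle^2\le1.$$
This quantity is known before $\xi_t$ is observed.

By covariance domination, $g_x=\mathbf T\phi_x$ for a linear contraction $\mathbf T$. Hence $v_T(x)\le|\Pi_U\phi_x|^2$, where $U$ is spanned by the vectors $\mathbf T^*e_t$.

**Scales.** Let $\delta_i=16(b+i)/p$, and let $m$ be the first index $i\ge0$ with $\delta_i\ge1/2$. Then $\delta_m\le1$. Set $\eta_i=2e^{-i-1}$ for $-1\le i<m$, and set $\eta_m=0$. On every run, the sets $A_i=\{x:v_T(x)\ge\eta_i\}$ satisfy
$$|A_i|\le e^{2nH(\delta_i)},\qquad0\le i\le m.$$
For $i<m$ this is Lemma 1. For $i=m$ it follows from $|\mathcal X|\le2^n$.

Define
$$M_i(x)=\sum_t\mathbf 1\{\eta_i\le v_t(x)<\eta_{i-1}\}\,\langle g_x,e_t\rangle\,\xi_t.$$
Since $g_{\hat x}$ lies in the span of the $e_t$, we have $G(\hat x)=\sum_{i=0}^mM_i(\hat x)$.

**Union bound at the time of discovery.** The sum $M_i(x)$ vanishes unless $x\in A_i$. Condition on the history just before the first observation $t$ with $v_t(x)\ge\eta_i$. From then on, $M_i(x)$ is a martingale with conditionally Gaussian increments and total conditional variance at most $\eta_{i-1}$. Thus
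$$\mathbb P(|M_i(x)|>h)\le2e^{-h^2/(2\eta_{i-1})}\,\mathbb P(x\in A_i).$$

Take $h^2=6\eta_{i-1}nH(\delta_i)$ and sum over $x$. This gives $\max_x|M_i(x)|\le h$, except with probability $2e^{-nH(\delta_i)}$. Finally, $H(\delta_i)\le16(1+i)H(b/p)$, so
$$|G(\hat x)|\le\sqrt{192\,nH(b/p)}\ \sum_{i\ge0}\sqrt{1+i}\,e^{-i/2}.$$
The last sum is less than $4$, and $4\sqrt{192}<60$. □

### A.4 Proof of Lemma 2

**Part (i).** The rows of $\Sigma-\Gamma$ are polynomials of degree at most $\ell$. Hence $\operatorname{Cov}(G)=\Pi_{>\ell}\Gamma=\Gamma-\Pi_{\le\ell}\Gamma\preceq\Gamma$. By (3), each row of $\Gamma$ has squared norm at most $Cn^{-\ell-1}$. By (1), the entries of $\Pi_{\le\ell}\Gamma$ are $O(n^{-1/2})$.

**Part (ii).** Condition on inputs satisfying Lemma 4. With $v=\varepsilon-\mathbf SG$, we have
$$u=-\mathbf AF+\mathbf A\Pi_{\le\ell}f_0+\mathbf Jv.$$
Since $\ell<a<\ell+1$, both $\gamma n^\ell$ and $Nn^{-\ell-1}$ are at most $n^{-c}$.

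*Training removes the low levels.* Let $\varphi$ have degree at most $j\le\ell$. Since $\mathbf{SA}\varphi=0$, Lemma 4(b) gives $\|\mathbf A\varphi\|^2\le\gamma\|\mathbf A\varphi\|_\Theta^2$. By (5),
$$\|\mathbf A\varphi\|_\Theta^2=\langle\mathbf A\varphi,\varphi\rangle_\Theta\le Cn^{j/2}\|\mathbf A\varphi\|\,\|\varphi\|_\Theta.$$
Together these give $\|\mathbf A\varphi\|_\Theta^2\le C\gamma n^j\|\varphi\|_\Theta^2$.

For $F$, of degree $j<a/2$, we have $\|F\|_\Theta^2\le Cn^j$. Hence $\|\mathbf AF\|_\Theta=o(1)$ and $\max|\mathbf AF|=o(1)$. Taking $j=\ell$ and using (7), every value of $\mathbf A\Pi_{\le\ell}f_0$ has variance at most $n^{-c}$.

*The residual labels have small covariance.* Let $\varphi=\Pi_{>\ell}\varphi$ with $\|\varphi\|_\Theta\le1$. Lemma 4(b) and (5) give $|\mathbf S\varphi|^2\le CNn^{-\ell-1}+(\ln n)^2$. By (7) and Lemma 4(a), both $v$ and $\mathbf K^{-1}v$ have covariance at most $C(\ln n)^2I$.

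*Their interpolant is uniformly small.* Let $R_x=\sum_{j>\ell}\tilde c_j\tau(x,\cdot)^j$. Since $\Theta_x-R_x$ has degree at most $\ell$,
$$(\mathbf Jv)(x)=(\Pi_{\le\ell}\mathbf Jv)(x)-\langle\mathbf K^{-1}v,\mathbf S\Pi_{\le\ell}R_x\rangle+\langle\mathbf K^{-1}v,\mathbf SR_x\rangle.$$
We bound the three terms in turn.

1. For any $z\in\mathbb R^N$, Lemma 4(a) and (b) give $\|\mathbf Jz\|^2\le2|z|^2/N+\gamma z^\top\mathbf K^{-1}z\le C\gamma|z|^2$. By (1), the first term has variance at most $C\gamma n^\ell(\ln n)^2\le n^{-c}$.
2. The polynomial $\psi=\Pi_{\le\ell}R_x$ has $\|\psi\|^2\le Cn^{-\ell-1}$ by (3), and $\gamma\|\psi\|_\Theta^2\le\|\psi\|^2$ by (5). Lemma 4(b) gives $|\mathbf S\psi|^2\le2N\|\psi\|^2$. So the second term has variance at most $n^{-c}$.
3. We have $|R_x|\le C|\tau(x,\cdot)|^{\ell+1}$. By Lemma 4(c), the indices outside $I_x$ contribute a Gaussian of variance at most $n^{-c}$ to the third term. The indices in $I_x$ contribute at most $Cn^{1/5}\max_i|(\mathbf K^{-1}v)_i|$.

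With high probability, $O(2^n)$ centered Gaussians of variance at most $n^{-c}$ are all $o(\sqrt n)$, and $\max_i|(\mathbf K^{-1}v)_i|\le(\ln n)^2$. This proves $\max|u|=o(\sqrt n)$.

By (3), $I_x$ is empty for all but a fraction $2Ne^{-cn^{4/5}}$ of the solutions. The same estimates therefore give $\mathbb E\|u\|^2=o(1)$.

Finally, $\mathbb E\|\Pi_{\le\ell}f_0\|_\Theta^2\le\binom n\ell$ and $\mathbb E\|\mathbf Jv\|_\Theta^2\le CN(\ln n)^2$. Hence $\mathbb E\|u\|_\Theta^2\le n^{\ell+1}$. □

### A.5 Proof of Theorem 2

**Part (i).** By (3), a greedy choice gives $e^{c_\alpha n}$ solutions with pairwise $|\tau|\le1/2$. By Lemma 2(i), the differences of $G$ between these solutions have variance at least $w/2$. So (4) gives $\min G\le-c_\alpha\sqrt{wn}$ with high probability. A union bound gives $\max|G|\le\sqrt{2wn}$.

The field $G$ has average zero, and $\max|f_\infty-G|=o(\sqrt n)$ by Lemma 2(ii). Hence, with high probability,
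$$\bar f=o(\sqrt n),\qquad c_\alpha\sqrt{wn}\le\bar f-\min f_\infty\le2\sqrt{wn}.\tag{10}$$

Condition on the training set, which is independent of $f_0$. Each measurement is then a known constant plus a linear function of $f_0$. Apply Theorem 1 to $G/\sqrt w$ with $p=\ell+1$. Since $H$ is increasing,
$$\bar f-f_\infty(\hat x)\le60\sqrt{wnH(b/a)}+o(\sqrt n).$$
Dividing by the lower bound in (10) proves the claim.

**Part (ii).** Define
$$\mathcal D(\varphi)=\sum_r\frac{1-\lambda_r}{1-\lambda_1}\|\Pi_r\varphi\|^2\le\sum_rr\|\Pi_r\varphi\|^2.$$
Then $(1-\rho_\infty)/(1-\lambda_1)=\mathcal D(f_\infty)/\|f_\infty-\bar f\|^2$. The denominator is at least $\|F+\Pi_1u\|^2$, which tends to one in probability.

Split the levels at $\ell+2$. By (5) and Lemma 2(ii),
$$\mathbb E\mathcal D(u)\le(\ell+2)\,\mathbb E\|u\|^2+Cn\cdot n^{-\ell-3}\,\mathbb E\|u\|_\Theta^2=o(1).$$

The quantity $(1-\lambda_1)\mathcal D(\varphi)$ is half the mean squared change of $\varphi$ across an edge. Neighbors have overlap $\lambda_1$. Lemmas 2(i) and 3 therefore give
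$$\mathbb E\mathcal D(G)\le\sum_{j>\ell}c_j\frac{1-\lambda_1^j}{1-\lambda_1}\le\sum_{j>\ell}jc_j\le\frac{C'}{2a},$$
with $C'=C'(\sigma,L,\beta)$.

In an eigenbasis, $\mathcal D(G)$ is a sum of squares of independent Gaussians, each of variance at most $Cn^{-\ell}$. So $\operatorname{Var}\mathcal D(G)=o(1)$. Since $\mathcal D(F+G)=1+\mathcal D(G)$ and $\sqrt{\mathcal D}$ is a seminorm, the claim follows. □

### A.6 Proof of Theorem 3

Condition on inputs satisfying Lemma 4. The algorithm can subtract $\mathbf{Jy}$, so it can evaluate the centered Gaussian field $g=\mathbf Af_0$. Apply Lemma 2 with zero labels and with the given labels. This yields $\mathbb E\|g-G\|^2=o(1)$ and, with high probability, $\max|f_\infty-g|=o(\sqrt n)$. By (10), it suffices to find $\hat x$ with $g(\hat x)\le-c_\alpha\sqrt{wnH(b/a)}$.

**A product region.** Set $d=\lfloor b\rfloor-1\ge b/3$, $B=\lceil64\ell/d\rceil\ge64$, and $m=\lfloor s/B\rfloor$. Choose $m$ disjoint blocks of $B$ coordinates. Fix the other coordinates, with $k-m$ of them equal to one. Placing exactly one $1$ in each block gives a region $\mathcal R\subseteq\mathcal X$, which we identify with $[B]^m$. By averaging over coordinate permutations, we can choose $\mathcal R$ so that $\mathbb E(g-G)^2$ has average $o(1)$ on it.

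For $x,y\in\mathcal R$, let
$$\chi(x,y)=\frac1m\sum_{i=1}^m\frac{B\,\mathbf 1\{x,y\text{ agree in block }i\}-1}{B-1}.$$
This kernel is positive semidefinite. On $\mathcal R$ we have
$$\tau=1-\delta+\delta\chi,\qquad\delta=\frac{nm(B-1)}{DB}\in\Big[\frac1{2B},\frac2B\Big].$$

**Its low-degree part varies enough.** Let $\mathcal V$ be the span of the functions on $\mathcal R$ that depend on at most $d$ blocks, and put $Y=\Pi_{\mathcal V}(G|_{\mathcal R})$. Kernels that depend only on Hamming distance in $[B]^m$ commute with $\Pi_{\mathcal V}$. Hence the fields $Y$ and $G-Y$ are uncorrelated on $\mathcal R$.

We have $\tau^j=\sum_i\mathbb P(\mathrm{Bin}(j,\delta)=i)\,\chi^i$, and the rows of $\chi^i$ lie in $\mathcal V$ when $i\le d$. Call $x,y$ *far* if they differ in at least $m/2$ blocks. Far pairs have $|\chi|\le1/2$. The correction $\Gamma-\operatorname{Cov}(G)$ is positive semidefinite with diagonal $o(1)$, and projecting it only decreases it. Thus far pairs satisfy
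$$\operatorname{Var}(Y(x)-Y(y))\ge\sum_{\ell<j\le2\ell}c_j\,\mathbb P\big(1\le\mathrm{Bin}(j,\delta)\le d\big)-o(1).$$

In this range, $d/130\le j\delta\le d/16$. The binomial is therefore positive with probability at least $1-e^{-1/130}$. Given a first success, Markov's inequality bounds the chance of $d$ further successes by $1/16$. With (2), we obtain
$$\operatorname{Var}(Y(x)-Y(y))\ge c_*w\tag{11}$$
for an absolute constant $c_*>0$.

**Estimating the low-degree part.** Let $K_{\mathcal V}$ be the kernel of $\Pi_{\mathcal V}$ under the uniform measure on $\mathcal R$. Draw $T=\lfloor n^b\rfloor$ independent uniform points $z_t\in\mathcal R$ and set
$$\hat Y(x)=\frac1T\sum_tK_{\mathcal V}(x,z_t)\,g(z_t).$$
This is an unbiased estimate of $\Pi_{\mathcal V}g$. Its mean squared error is at most $C\dim\mathcal V/T=O(n^{d-b})=o(1)$. Fix sample points that achieve this bound. On at least half of $\mathcal R$, both $\mathbb E(\hat Y-Y)^2$ and $\mathbb E(g-G)^2$ are then uniformly $o(1)$. Call these points *good*.

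**Minimizing the posterior mean.** Let $M(x)=\mathbb E[g(x)\mid g(z_1),\dots,g(z_T)]$. Let $\Delta$ denote the difference of a field between two far good points. Since $\hat Y$ is a linear function of the observations,
$$\operatorname{Cov}(\Delta M,\Delta\hat Y)=\operatorname{Cov}(\Delta g,\Delta\hat Y)=\operatorname{Var}(\Delta Y)+o(1).$$
Also $\operatorname{Var}(\Delta\hat Y)=\operatorname{Var}(\Delta Y)+o(1)$. Cauchy–Schwarz and (11) give $\operatorname{Var}(\Delta M)\ge c_*w/2$.

At most $2^mB^{m/2}$ points fail to be far from a given point. So there are at least $\frac12(\sqrt B/2)^m\ge\frac12B^{m/3}$ pairwise far good points. Let $\hat x$ minimize $M$. By (4) and $32a/b\le B\le195a/b$, with high probability
$$M(\hat x)\le-c_\alpha\sqrt{wn\ln B/B}\le-c_\alpha'\sqrt{wnH(b/a)}.$$
Given the observations, $g(\hat x)-M(\hat x)$ is centered Gaussian with bounded variance, so it is negligible. □

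### A.7 Proof of Corollary 1

**Part (i).** Each step uses at most $D+1$ measurements, so a run uses at most $n^{t+3}$. Treat the uniform start as part of the algorithm's randomness. By Theorem 2(i), the expected fraction of starts that violate its bound tends to zero. Since $Q\le1$, Markov's inequality gives the claim after enlarging $C_\alpha$.

**Part (ii).** We show that, with high probability, every improving path for $f_\infty$ or $Pf_\infty$ has at most $n^{112}$ moves. Part (i) with $t=112$ then applies when $a>115$. For smaller $a$, the claim follows from $Q\le1$.

*The initialization contains white noise.* We first prove $\Sigma\succeq n^{-212}I$. Let $q=k/n+\beta^2$. Let $\pi$ be the best approximation to $\sigma$ of degree less than $n^3$ in $L^2(\mathcal N(0,q))$. Its norm in $L^2[-1,1]$ is bounded.

A polynomial of degree less than $j$ on $[-1,1]$ satisfies $\|\pi\|_\infty\le j\|\pi\|_2$ and $\|\pi'\|_\infty\le j^2\|\pi\|_\infty$. These are the Nikolskii and Markov inequalities. They give $|\pi^{(4)}|\le Cn^{27}$ on $[-1,1]$.

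Take $h=n^{-30}$ and $z\in[-3.5h,-3h]$. The fourth forward difference of $\sigma$ at $z$ with step $h$ equals $\sigma(z+4h)\ge h^3/16$. That of $\pi$ is at most $Cn^{27}h^4=o(h^3)$. Integrating over $z$ gives $\int_{-1}^1(\sigma-\pi)^2\ge ch^7$. In the notation of (6), this means $\sum_{j\ge n^3}h_j^2\ge cn^{-210}$.

The off-diagonal entries of $\Sigma^{(1)}/q$ lie in $[0,1-1/(nq)]$. By diagonal dominance, $(\Sigma^{(1)}/q)^j\succeq I/2$ for $j\ge n^3$. Hence $\Sigma^{(2)}\succeq cn^{-210}I$. At each later layer, the linear term of (6) gives $\Sigma^{(i)}\succeq(\mathbb E\sigma'(U))^2\,\Sigma^{(i-1)}$. Here $\mathbb E\sigma'(U)\ge c$, because $\sigma$ is nondecreasing and nonconstant. This proves the bound on $\Sigma$.

For any $\nu$, the vector $\mathbf A^\top\nu$ agrees with $\nu$ away from the training inputs. Given the training set, it follows that
$$\operatorname{Var}(\nu^\top f_\infty)\ge n^{-212}\sum_{x\text{ not a training input}}\nu(x)^2.\tag{12}$$

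*No long path is nearly flat.* Let $m=\lfloor D/(3n)\rfloor$, which is at least $cn$, and fix a path with $m$ distinct vertices. By Lemma 4(a), the path and its neighbors contain at most one training input. By (12), some $m-1$ values of $f_\infty$ on the path have covariance at least $n^{-212}I$.

Now consider $Pf_\infty$. Two distinct solutions share at most $n$ neighbors. After the training input is removed, the indicator vectors of the $m$ neighborhoods have Gram matrix at least $(D-1-mn)I\succeq DI/2$. By (12), the values of $Pf_\infty$ on the path have covariance at least $n^{-214}I$.

In either case, the Gaussian density bound shows that all values on the path lie in a given interval of length $n^{-110}$ with probability at most $n^{-3(m-1)}$. There are at most $2^nn^{2m}$ paths, and $2n^{111}$ such intervals cover $[-n,n]$. A union bound shows that, with high probability, this happens for no path and no interval.

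With high probability, both functions take values in $[-n,n]$, as shown in Appendix A.5. An improving path visits each interval in one consecutive stretch, which has fewer than $m$ vertices. Its length is therefore at most $2mn^{111}\le n^{112}$. □
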